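# A Short Proof of the Regret Bound for Adaptive Passive-Aggressive Non-Negative Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper gives a simpler proof of the regret bound of Liu, Hoi, Zhao, Sun and Lim for NN-APA-I, an adaptive Passive-Aggressive algorithm for online Non-negative Matrix Factorization. The existing analysis has two sources of complexity: (i) it rests on two facts about the matrix square root, usually obtained from operator monotonicity and from trace concavity or matrix optimization; (ii) it studies an explicit update through an implicit optimization problem. We remove both by (i) reading the two matrix facts off a single scalar identity, evaluated in two eigenbases; and (ii) using the fact that the step size maximizes a parabola. The proof keeps the original constants, and covers full and diagonal adaptation, the non-negative projection, and singular matrices. It uses nothing deeper than the diagonalization of a symmetric matrix.

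**Keywords:** Regret Analysis, Passive-Aggressive Learning, Adaptive Regularization, Matrix Square Root

## 1. INTRODUCTION

Online Non-negative Matrix Factorization (NMF) updates two non-negative factors as the entries of a data matrix arrive. With one factor held fixed, each column of the other faces an online regression problem. Blondel et al. [2] treat this problem by Passive-Aggressive (PA) learning [4]. Liu et al. [10] add the adaptive metric of AdaGrad [5] to obtain the NN-APA algorithms. Their main theorem bounds the regret of the variant NN-APA-I in terms of the trace of the final metric.

Although the bound is simple, its proof has two costs. First, the matrix analysis lies outside the proof: the growth of the metric is used without argument, and the sum of squared gradient norms is bounded by citing Lemma 10 of [5]. The simplest treatment of these two steps that we know in a regret analysis is that of Gupta et al. [7]. It uses the Löwner–Heinz theorem, a minimization over positive definite matrices, and the Follow-the-Leader/Be-the-Leader lemma. Second, the analysis of one round passes through the loss at the next iterate, and must then convert it back to the loss actually suffered.

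We address these costs with two ideas. First, we expand the squared length of $G_{t-1}\mathbf v$ around $G_t\mathbf v$, where $G_t$ is the metric. The resulting identity gives one matrix fact at the eigenvectors of $G_t-G_{t-1}$, and the other at the eigenvectors of $G_t$. Second, we compare the PA step size directly with the largest permitted step size, so the loss at the next iterate never appears.

Section 2 defines the algorithm, and Section 3 develops the two ideas. Section 4 states the theorem, which Appendix A deduces from them. Section 5 compares the proofs, Section 6 credits related work, and Section 7 concludes.

## 2. PROBLEM FORMULATION

We first fix the online learning task, and then recall the algorithm.

### 2.1 Problem Settings

In round $t=1,\dots,T$, the learner holds $\mathbf w_t\in\mathbb R^k_+$ and receives an input $\mathbf x_t\in\mathbb R^k_+$ with a target $y_t\ge0$. In NMF, these are the column being updated, a column of the other factor, and the observed entry. For a fixed $\epsilon\ge0$, the loss is the non-negative convex function

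$$\ell_t(\mathbf w)=\max\big(|\mathbf w^\top\mathbf x_t-y_t|-\epsilon,\ 0\big).$$

Set $\mathbf g_t=\operatorname{sgn}(\mathbf w_t^\top\mathbf x_t-y_t)\,\mathbf x_t$ if $\ell_t(\mathbf w_t)>0$, and $\mathbf g_t=\mathbf 0$ otherwise. This is a subgradient at $\mathbf w_t$:

$$\ell_t(\mathbf w_t)-\ell_t(\mathbf w)\le\mathbf g_t^\top(\mathbf w_t-\mathbf w)\quad\text{for all }\mathbf w.\tag{1}$$

We write $A\succeq0$ when $A$ is symmetric positive semidefinite, and put $\|\mathbf z\|_A^2=\mathbf z^\top A\mathbf z$. No eigenvalue of such a matrix exceeds its trace, so

$$\|\mathbf z\|_A^2\le\|\mathbf z\|^2\operatorname{tr}(A).\tag{2}$$

### 2.2 The NN-APA-I Method: Revisited

Fix $C>0$ and $\delta\ge0$. Algorithm 1 of [10] maintains the matrices $G_t\succeq0$ given by

$$G_0^2=\delta I,\qquad G_t^2=G_{t-1}^2+S_t,\tag{3}$$

where $S_t=\mathbf g_t\mathbf g_t^\top$ for full adaptation and $S_t=\operatorname{diag}(\mathbf g_t\mathbf g_t^\top)$ for diagonal adaptation. With $q_t=\mathbf g_t^\top G_t^{-1}\mathbf g_t$, the update is

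$$\mathbf w_{t+1}=\Pi_t\big(\mathbf w_t-\tau_tG_t^{-1}\mathbf g_t\big),\qquad\tau_t=\min\Big(C,\ \frac{\ell_t(\mathbf w_t)}{q_t}\Big).\tag{4}$$

Here $\Pi_t(\mathbf a)$ is a point of $\mathbb R^k_+$ nearest to $\mathbf a$ in $\|\cdot\|_{G_t}$. In the diagonal case one can take $\max(\mathbf a,\mathbf 0)$. If $G_t$ is singular, $G_t^{-1}$ denotes the pseudo-inverse. If $q_t=0$, the step vanishes and we set $\tau_t=C$.

We use the usual property of projections:

$$\|\Pi_t(\mathbf a)-\mathbf w\|_{G_t}\le\|\mathbf a-\mathbf w\|_{G_t}\quad\text{for }\mathbf w\in\mathbb R^k_+.\tag{5}$$

Indeed, moving from $\mathbf p=\Pi_t(\mathbf a)$ towards $\mathbf w$ cannot reduce the distance to $\mathbf a$, so $(\mathbf p-\mathbf a)^\top G_t(\mathbf w-\mathbf p)\ge0$. Expanding $\|(\mathbf w-\mathbf p)+(\mathbf p-\mathbf a)\|_{G_t}^2$ then gives (5).

## 3. THE PROPOSED ARGUMENT

We prove one lemma about the change in the metric and one about the change in the iterate.

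### 3.1 One Identity in Two Eigenbases

**LEMMA 1.** *The increment $\Delta_t=G_t-G_{t-1}$ satisfies $\Delta_t\succeq0$ and $q_t\le2\operatorname{tr}(\Delta_t)$.*

PROOF. Drop the index $t$. By (3), every vector $\mathbf v$ satisfies $\|G\mathbf v\|^2=\|G\mathbf v-\Delta\mathbf v\|^2+\mathbf v^\top S\mathbf v$, that is,

$$2\,(G\mathbf v)^\top(\Delta\mathbf v)=\|\Delta\mathbf v\|^2+\mathbf v^\top S\mathbf v.\tag{6}$$

Both terms on the right are non-negative.

Let $\mathbf v$ be a unit eigenvector of $\Delta$ with eigenvalue $\lambda$. Keeping the first term gives $2\lambda\,\mathbf v^\top G\mathbf v\ge\lambda^2$, which rules out $\lambda<0$. Hence $\Delta\succeq0$.

Let $\mathbf v_1,\dots,\mathbf v_k$ be an orthonormal eigenbasis of $G$ with eigenvalues $\gamma_i$, chosen as the coordinate basis in the diagonal case. Keeping the second term gives

$$2\gamma_i\,\mathbf v_i^\top\Delta\mathbf v_i\ \ge\ \mathbf v_i^\top S\mathbf v_i=(\mathbf g^\top\mathbf v_i)^2.\tag{7}$$

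Dividing by $\gamma_i$ and summing, we get $q=\sum_{\gamma_i>0}(\mathbf g^\top\mathbf v_i)^2/\gamma_i\le2\operatorname{tr}(\Delta)$. ∎

*Remark.* If $\gamma_i=0$, then (7) forces $\mathbf g^\top\mathbf v_i=0$. Thus $G_tG_t^{-1}\mathbf g_t=\mathbf g_t$ even when $G_t$ is singular, and the expansions below remain valid for $\delta=0$.

### 3.2 One Passive-Aggressive Step

**LEMMA 2.** *For every $\mathbf w\in\mathbb R^k_+$,*

$$2C\big[\ell_t(\mathbf w_t)-\ell_t(\mathbf w)\big]\le\|\mathbf w_t-\mathbf w\|_{G_t}^2-\|\mathbf w_{t+1}-\mathbf w\|_{G_t}^2+C^2q_t.\tag{8}$$

PROOF. By (4), $\tau_t$ maximizes $2s\,\ell_t(\mathbf w_t)-s^2q_t$ over $s\in[0,C]$. Therefore

$$\begin{aligned}
\|\mathbf w_t-\mathbf w\|_{G_t}^2-\|\mathbf w_{t+1}-\mathbf w\|_{G_t}^2
&\ge2\tau_t\,\mathbf g_t^\top(\mathbf w_t-\mathbf w)-\tau_t^2q_t\\
&\ge\big[2\tau_t\ell_t(\mathbf w_t)-\tau_t^2q_t\big]-2\tau_t\ell_t(\mathbf w)\\
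&\ge\big[2C\ell_t(\mathbf w_t)-C^2q_t\big]-2C\ell_t(\mathbf w).
\end{aligned}$$

The first line applies (5) and expands the square. The second uses (1). The third compares $s=\tau_t$ with $s=C$ and uses $\ell_t(\mathbf w)\ge0$. ∎

## 4. REGRET ANALYSIS

The two lemmas yield the main theorem of [10].

**THEOREM 1.** *Run NN-APA-I on any pairs $(\mathbf x_1,y_1),\dots,(\mathbf x_T,y_T)$ in $\mathbb R^k_+\times\mathbb R_+$, with any $C>0$ and $\delta\ge0$, and with either full or diagonal adaptation. For $\mathbf w\in\mathbb R^k_+$, put $D=\max_{1\le t\le T}\|\mathbf w_t-\mathbf w\|$. Then*

$$\sum_{t=1}^T\big[\ell_t(\mathbf w_t)-\ell_t(\mathbf w)\big]\le\frac{D^2}{2C}\operatorname{tr}(G_T)+C\operatorname{tr}(G_T).\tag{9}$$

*In particular, if $C=D/\sqrt2$, then*

$$\sum_{t=1}^T\big[\ell_t(\mathbf w_t)-\ell_t(\mathbf w)\big]\le\sqrt2\,D\operatorname{tr}(G_T).\tag{10}$$

What remains is one telescoping sum, given in Appendix A.

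*Remark.* The iterates, and hence $D$, depend on $C$. The proof allows $D$ to be any upper bound on the distances $\|\mathbf w_t-\mathbf w\|$, so (10) also holds when $C$ is tuned to such a bound.

*Remark.* Liu et al. motivate (4) by a constrained minimization problem. Their algorithm solves it without the constraint and then projects, while their proof treats the unconstrained minimizer. Theorem 1 concerns the algorithm, projection included. Appendix B, which Theorem 1 does not need, shows that the bound also holds for the exact minimizer, with or without the constraint.

## 5. COMPARISON OF PROOFS

Table 1 lists the tools used for the three estimates behind Theorem 1. We compare with the original proof, and with the proof obtained by replacing its matrix steps with those of Gupta et al. [7]. All three need (5) to handle the projection, and all end with (2) and a telescoping sum.

**Table 1: Tools used for each estimate.**

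| Estimate | Liu et al. [10], citing [5] | With the matrix steps of [7] | This paper |
|---|---|---|---|
| $G_t\succeq G_{t-1}$ | Used without proof | Löwner–Heinz theorem | (6) at eigenvectors of $\Delta_t$ |
| $\sum_tq_t\le2\operatorname{tr}(G_T)$ | Concavity and gradient of $A\mapsto\operatorname{tr}(A^{1/2})$, then induction | Matrix minimization by differentiation, then the Be-the-Leader lemma | (6) at eigenvectors of $G_t$ |
| One-round bound (8) | Strong convexity, a dual-norm Lipschitz bound, and Young's inequality | As in [10] | Expansion of a square and the definition of $\tau_t$ |

The main saving is in the first two rows. The earlier tools there each require a proof of their own, whereas (6) is the expansion of one squared Euclidean length. The same lines handle singular matrices without a limiting argument.

## 6. RELATED WORK

The algorithm and Theorem 1 are due to Liu et al. [10]. The adaptive metric, the bound on $\sum_tq_t$, and the telescoping scheme come from Duchi et al. [5]; see [8] for a textbook account. Gupta et al. [7] simplified that analysis, and Xie et al. [12] extended their approach to a general class of structured metrics.

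Neither inequality in Lemma 1 is new, and elementary arguments exist for each separately. Proving monotonicity of the square root by testing a symmetrized product on eigenvectors is classical [1, Chapter 1], and the first half of our proof is that argument. Kwon [9] obtains the trace inequality from Klein's inequality, whose standard proof also passes to eigenbases. He also records a Cauchy–Schwarz bound for traces from which the inequality can be deduced. Gratton and Toint [6] expand a difference of matrix squares to prove a companion estimate in the opposite direction, $q_t\ge\operatorname{tr}(\Delta_t)$.

Measuring a PA step by the decrease in squared distance goes back to Crammer et al. [4]. The parabola in Lemma 2 is, up to a factor of two, the dual objective of their update. Comparing its maximum with its value at a fixed step is the dual-ascent idea of Shalev-Shwartz and Singer [11]. The alternative route through implicit updates is developed in general by Campolongo and Orabona [3].

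Our contribution is the observation that the single identity (6) supplies all the matrix analysis, together with the resulting complete proof for NN-APA-I. We are not aware of an earlier regret analysis arranged in this way.

## 7. CONCLUSIONS

This paper proved the regret bound of NN-APA-I from two elementary observations: (i) one expanded square shows both that the metric grows and that its growth pays for the squared gradient norm; (ii) the PA step size maximizes a parabola. The proof retains the original constants and relies on no result from the cited works.

## Appendix A: Proof of Theorem 1

PROOF. Let $\Phi_t=\|\mathbf w_{t+1}-\mathbf w\|_{G_t}^2$ for $0\le t\le T$. Since $\Delta_t\succeq0$, inequality (2) gives

$$\|\mathbf w_t-\mathbf w\|_{G_t}^2=\Phi_{t-1}+\|\mathbf w_t-\mathbf w\|_{\Delta_t}^2\le\Phi_{t-1}+D^2\operatorname{tr}(\Delta_t).$$

Substituting this and $q_t\le2\operatorname{tr}(\Delta_t)$ into (8) yields

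$$2C\big[\ell_t(\mathbf w_t)-\ell_t(\mathbf w)\big]\le\Phi_{t-1}-\Phi_t+(D^2+2C^2)\big[\operatorname{tr}(G_t)-\operatorname{tr}(G_{t-1})\big].$$

Sum over $t$. Since $\Phi_T\ge0$, and $\Phi_0\le D^2\operatorname{tr}(G_0)$ by (2), the right side sums to at most $(D^2+2C^2)\operatorname{tr}(G_T)$. Dividing by $2C$ proves (9), and substituting $C=D/\sqrt2$ proves (10). ∎

## Appendix B: The Exactly Solved Update

Let $K$ be $\mathbb R^k_+$ or $\mathbb R^k$, and suppose that (4) is replaced by

$$\mathbf w_{t+1}=\mathbf p\in\arg\min_{\mathbf u\in K}\ \tfrac12\|\mathbf u-\mathbf w_t\|_{G_t}^2+C\ell_t(\mathbf u).$$

Lemma 1 is unaffected, so only (8) needs checking. Here we follow the one-round argument of [10], allowing for the constraint.

Compare the objective at $\mathbf p$ and at $\mathbf p+s(\mathbf w-\mathbf p)$, use the convexity of $\ell_t$, divide by $s$, and let $s\downarrow0$. This gives

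$$\begin{aligned}
2C\big[\ell_t(\mathbf p)-\ell_t(\mathbf w)\big]&\le2(\mathbf p-\mathbf w_t)^\top G_t(\mathbf w-\mathbf p)\\
&=\|\mathbf w_t-\mathbf w\|_{G_t}^2-\|\mathbf p-\mathbf w\|_{G_t}^2-\|\mathbf w_t-\mathbf p\|_{G_t}^2.
\end{aligned}$$

By (1) and $\|\mathbf w_t-\mathbf p-CG_t^{-1}\mathbf g_t\|_{G_t}^2\ge0$, we also have

$$2C\big[\ell_t(\mathbf w_t)-\ell_t(\mathbf p)\big]\le2C\,\mathbf g_t^\top(\mathbf w_t-\mathbf p)\le\|\mathbf w_t-\mathbf p\|_{G_t}^2+C^2q_t.$$

The sum of these two inequalities is (8), so Appendix A applies unchanged. ∎
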